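\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand\inner[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Variable Metric Algorithms with Relative Error Terms:\\ The Sharp Cost of Low Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} In this paper, we determine how many low-precision evaluations are needed to solve a monotone problem to high accuracy. In dimension $d$, variable metric and cutting-plane algorithms reach $b$ bits of accuracy with polynomially many exact evaluations. Suppose instead that each evaluation has relative error $2^{-p}$ in norm. For cocoercive equations and for smooth convex minimization, the complexity becomes $(db)^{\lceil b/2p\rceil}$, up to a power of $\log d$, whenever $b/2p<d$ is a fixed non-integer. In fixed dimension and with a fixed small relative error, it is $\Theta(b^d)$. Hence polynomial complexity survives if and only if $p$ is at least a constant multiple of $b$, and any fixed relative error makes high-accuracy convex minimization exponentially hard in the dimension. The lower bounds hold for all randomized algorithms. The upper bounds extend to monotone inclusions with an extra factor $p$. Affine operators, in contrast, do not suffer this loss.

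\section{Introduction}

Models in imaging, game theory and machine learning often lead to the search for a zero of a monotone operator. In many of them the operator is known only approximately, because each value is produced by an inner iteration or is compressed before it is transmitted. We study the following two problems in $\R^d$.

\textbf{Problem 1} Let $A:\R^d\to2^{\R^d}$ be maximally monotone and let $B:\R^d\to\R^d$ be monotone and $\beta$-Lipschitzian. Assuming that a solution exists in the closed unit ball,
\begin{align*}
\mbox{find}\quad \bar x\in\R^d\quad\mbox{such that}\quad 0\in A\bar x+B\bar x .
\end{align*}

\textbf{Problem 2} Let $h:\R^d\to\R$ be convex with a $1$-Lipschitzian gradient. Assuming that a minimizer exists in the closed unit ball,
\begin{align*}
\underset{x\in\R^d}{\mbox{minimize}}\quad h(x).
\end{align*}

Let $\Ccal_d$ be the class of $1$-cocoercive operators on $\R^d$ with a zero in the closed unit ball. Both problems are equations $Yx=0$ with $Y\in\Ccal_d$: take $Y=\Id-J_{\gamma(A+B)}$ in the first and, by the Baillon--Haddad theorem, $Y=\nabla h$ in the second.

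A standard method for Problem 1 is Tseng's algorithm \cite{Tseng}, which has a variant with one evaluation of $B$ per step \cite{MT}. Tongnoi \cite{Tongnoi} equipped that variant with variable metrics $U_n$ and error terms. With inexact values $\tilde B$ and exact resolvents, his scheme reads
\begin{align}\label{eq:tseng}
\begin{cases}
y_n=J_{\gamma_nU_nA}(x_n-\gamma_nU_n\tilde By_{n-1}),\\
x_{n+1}=y_n+\gamma_nU_n(\tilde By_{n-1}-\tilde By_n).
\end{cases}
\end{align}
He proved convergence for summable errors and for metrics that vary as in \cite{CV}. The purpose of the metrics is speed, and the purpose of the error terms is to permit cheap evaluations. His theorem shows that the two can be combined without losing convergence. We ask whether they can be combined without losing the speed.

With exact evaluations, the gain from a variable metric is large. Secant updates can give superlinear convergence \cite{BQ,JM}. The ellipsoid method,
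\begin{align}\label{eq:ell}
x_{n+1}=x_n-\frac{U_ng_n}{d+1},\qquad
U_{n+1}=\frac{d^2}{d^2-1}\Big(U_n-\frac{2}{d+1}U_ng_ng_n^{*}U_n\Big),\qquad g_n=\frac{Yx_n}{\|Yx_n\|_{U_n}},
\end{align}
reaches $\|Yx\|\le\eps$ after $O(d^2\log(1/\eps))$ evaluations, and the center of gravity method after $O(d\log(1/\eps))$; see \cite{NY,NOR}. Such methods tolerate errors of the size of a power of $\eps$ \cite{GLS}, but this asks for high precision from the first step on.

We use the relative error model of Polyak \cite{Polyak}. A query at $x$ returns an arbitrary vector $\tilde Yx$ with
\begin{align}\label{eq:oracle}
\|\tilde Yx-Yx\|\le\sigma\|Yx\|.
\end{align}
All other computations are exact and free. For $\sigma,\eps\in(0,1)$, let $N(d,\sigma,\eps)$ be the least number of queries with which a deterministic method finds a point with $\|Yx\|\le\eps$, for every $Y\in\Ccal_d$ and all answers obeying \eqref{eq:oracle}. Logarithms are to base $2$, and we write
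\begin{align*}
p=\log(1/\sigma)\quad\mbox{(bits supplied)},\qquad b=\log(1/\eps)\quad\mbox{(bits required)}.
\end{align*}
For linear systems, iterative refinement \cite{Moler} reaches $b$ bits in about $b/p$ rounds, and the costs of the rounds add. We show that for nonlinear problems they must multiply.

\begin{theorem}\label{thm:main}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $\theta>0$ be a non-integer and let $m=\lceil\theta\rceil$. There are $c,C>0$, depending only on $\theta$, such that if $b=2\theta p$, $d\ge m$ and $b\ge C\log(2d)$, then
\[
c\Big(\frac{db}{\log(2d)}\Big)^{m}\le N(d,\sigma,\eps)\le C(db)^m .
\]
\item For every $d$ there are $\sigma_d,c_d,C_d>0$ such that if $\sigma\le\sigma_d$ and $b\ge\max\{2dp,C_d\}$, then
\[
c_d\,b^d\le N(d,\sigma,\eps)\le C_d\,b^d .
\]
\item For every $\sigma\in(0,1)$, if $b\ge2dp+64d\log(32d)$, then $N(d,\sigma,\eps)\ge2^d-1$.
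\item Let $p=p(b)$. Then $N(d,\sigma,\eps)$ is bounded by a polynomial in $d$ and $b$, for all $d$ and all large $b$, if and only if $\liminf_{b\to\infty}p(b)/b>0$.
\end{enumerate}
All the lower bounds hold already for Problem 2 and for randomized methods.
\end{theorem}

Thus an arbitrarily small relative error moves the dimension from a factor into the exponent. No rule for choosing $U_n$ in \eqref{eq:tseng} from the observed values can prevent this.

The earlier results on the model \eqref{eq:oracle} that we know of are dimension-free and polynomial in the condition number. They include \cite{Polyak} for the gradient method and \cite{Vasin} for accelerated and extragradient methods. Nonsummable absolute errors in Tseng's algorithm are treated in \cite{LMT}. We know of no earlier lower bound that excludes polynomial complexity in $d$ and $b$ under \eqref{eq:oracle}. The closest techniques come from other questions. Nested cutting-plane methods are used in \cite{BZJ} to save memory, by splitting the variables. Lower bounds built from nested subproblems appear in \cite{EPRY} for Tarski fixed points in the plane and in \cite{Blanchard} for algorithms with limited memory.

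Section 2 collects the tools. Section 3 presents a nested algorithm with the optimal number of levels, and Section 4 treats fixed dimension and Problem 1. Section 5 contains the lower bound for Problem 2, which is the main step, and the proof of Theorem \ref{thm:main}. Section 6 deals with affine operators.

\section{Preliminaries}

The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and $\|x\|_U^2=\inner{Ux}{x}$. The resolvent of $A$ is $J_A=(\Id+A)^{-1}$. An operator $Y$ is $L^{-1}$-\textit{cocoercive} if $\inner{Yx-Yy}{x-y}\ge L^{-1}\|Yx-Yy\|^2$ for all $x,y$. It is then monotone and $L$-Lipschitzian.

\begin{lemma}[{\cite[Chapter 23]{BC}}]\label{lem:yosida}
Let $Y:\R^d\to\R^d$ be monotone and continuous, let $\lambda>0$, and set $Y^\lambda=\lambda(\Id-J_{Y/\lambda})$. Then $Y^\lambda=Y\circ J_{Y/\lambda}$ is $\lambda^{-1}$-cocoercive, it has the same zeros as $Y$, and $\|Y^\lambda x\|\le\|Yx\|$ for all $x$.
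\end{lemma}

The next lemma is the accuracy certificate of \cite{NOR} for the center of gravity method. The vectors $G_t$ in it are arbitrary.

\begin{lemma}\label{lem:cut}
Let $K_1\subset\R^d$ be a closed ball of radius $R>0$, let $\eta\in(0,1)$, and let $T\ge\frac85d\log(1/\eta)$. For $t=1,\dots,T$, let $x_t$ be the center of gravity of $K_t$, let $G_t\in\R^d$, and set $K_{t+1}=\{x\in K_t\mid\inner{G_t}{x-x_t}\le0\}$. Then there are weights $\pi_t\ge0$ with sum $1$, determined by these data, such that
\[
(\forall w\in K_1)\quad\sum_t\pi_t\inner{G_t}{x_t-w}\le2\eta R\max_t\|G_t\|.
\]
\end{lemma}

\begin{proof}
We may assume that no $G_t$ vanishes. By Gr\"unbaum's inequality \cite{Grunbaum}, each cut retains at most a fraction $1-1/e$ of the volume, so $\mathrm{vol}\,K_{T+1}<\eta^d\,\mathrm{vol}\,K_1$. Given $w\in K_1$, some point of $w+\eta(K_1-w)$ is therefore removed at some step $t$. For this $t$ we have $\inner{G_t}{x_t-w}\le2\eta R\|G_t\|$. The minimax theorem provides the weights.
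\end{proof}

We also need the Moreau envelope of the maximum norm.

\begin{lemma}\label{lem:phi}
Let $q>0$ and $\phi(v)=\max_{\|s\|_1\le1}\{\inner sv-\|s\|^2/(2q)\}$ for $v\in\R^k$. Then $\nabla\phi$ is $q$-Lipschitzian, and $s=\nabla\phi(v)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\inner sv\ge0$ and $\|s\|_1\le1$. If $\|v\|_\infty\ge1/q$, then $\|s\|_1=1$.
\item If $|v_i|\le\|v\|_\infty-1/q$, then $s_i=0$. Replacing any number of such entries of $v$ by $0$ changes neither $s$ nor $\|v\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient is the projection of $qv$ onto the unit $\ell^1$-ball. Thus $s_i=\sign(v_i)(q|v_i|-\vartheta)_+$, where $\vartheta\ge0$ is the least number for which $\|s\|_1\le1$. In particular $\vartheta\ge q\|v\|_\infty-1$, and all the claims follow.
\end{proof}

\section{A Nested Cutting-Plane Algorithm with Relative Error Terms}

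One run of a cutting-plane method turns inexact values of an operator into almost equally accurate values of its Yosida approximation. The new operator has the same zeros, and its Lipschitz constant is smaller by a factor of about $\sigma^2$. We nest $m$ such runs.

\begin{theorem}\label{thm:upper}
Let $Y\in\Ccal_d$, let $m\ge1$, and suppose that $(64m\sigma^2)^m\le\eps<1$. Set $\kappa=1/(16m\sigma^2)$, $\lambda_j=\kappa^{-j}$ and $T=\lceil13dp\rceil$. Let $E_0(c)=\tilde Yc$, and for $j=1,\dots,m$ compute $E_j(c)$ as follows:
\begin{align*}
\left\lfloor
\begin{array}{l}
R=2\|E_{j-1}(c)\|/\lambda_j\quad(\mbox{return $0$ if $R=0$}),\qquad K_1=c+R\,\mathbb B\\
\mbox{for}\; t=1,\dots,T\\
\left\lfloor
\begin{array}{l}
x_t=\mbox{center of gravity of }K_t\\
G_t=E_{j-1}(x_t)+\lambda_j(x_t-c)\\
K_{t+1}=\{x\in K_t\mid\inner{G_t}{x-x_t}\le0\}
\end{array}
\right.\\
\mbox{take $(\pi_t)$ from Lemma \ref{lem:cut} with $\eta=\sigma^8$}\\
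E_j(c)=\lambda_j\big(c-\sum_t\pi_tx_t\big).
\end{array}
\right.
\end{align*}
Compute $E_m(0)$ and let $\hat x$ be a query whose answer has the least norm. Then $\|Y\hat x\|\le\eps$. Consequently $N(d,\sigma,\eps)\le(14dp)^m$.
\end{theorem}

\begin{remark}
The proof uses the points $x_t$ only through Lemma \ref{lem:cut}. The variable metric iteration \eqref{eq:ell} provides the same certificate in $O(d^2p)$ steps \cite{NOR}. Using it at each level gives $(Cd^2p)^m$ evaluations, with an absolute constant $C$, and avoids computing centers of gravity.
\end{remark}

\begin{proof}
The proof is an induction on the level, which controls both the error of $E_j$ and the best residual seen during its computation. Set $Y_0=Y$ and $Y_j=(Y_{j-1})^{\lambda_j}$. By Lemma \ref{lem:yosida}, $Y_j$ is $\lambda_j^{-1}$-cocoercive and has the same zeros as $Y$. Let $\tau=1/(4m)$ and $s_j=\sigma(1+2\tau)^j$. The hypothesis gives $\sigma<1/8$ and $\kappa>4$. For $j\le m$ we have $\sigma\le s_j\le2\sigma$ and $\kappa s_j^2\le\tau$. We claim that for every $c$:
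\begin{enumerate}[label=(\alph*)]
\item $\|E_j(c)-Y_jc\|\le s_j\|Y_jc\|$;
\item the computation of $E_j(c)$ queries $Y$ at a point $x$ with $\|Yx\|\le2^j\|Y_jc\|$.
\end{enumerate}
This is clear for $j=0$. Let $j\ge1$, and write $\lambda=\lambda_j$, $s=s_{j-1}$, $z=J_{Y_{j-1}/\lambda}c$ and $g=Y_jc=Y_{j-1}z=\lambda(c-z)$. Since $Y_{j-1}$ is $\kappa\lambda$-Lipschitzian,
\[
\|g\|\le\|Y_{j-1}c\|\le(1+\kappa)\|g\|.
\]
If $g=0$, then $R=0$ and both claims follow from the induction hypothesis. Otherwise $s\le1/4$ gives $\frac32\|Y_{j-1}c\|\le\lambda R\le5\kappa\|g\|$. Hence $z\in K_1$ and
\[
\|G_t\|\le\tfrac54\big(\tfrac23+\kappa\big)\lambda R+\lambda R\le2\kappa\lambda R.
\]
As $100\kappa^3\sigma^8\le\tau\sigma^2$, Lemma \ref{lem:cut} yields
\begin{align}\label{eq:cert}
\sum_t\pi_t\inner{G_t}{x_t-z}\le4\sigma^8\kappa\lambda R^2\le\frac{\tau s^2\|g\|^2}{\lambda}.
\end{align}

Put $e_t=\|x_t-z\|$ and $\Delta_t=\|Y_{j-1}x_t-g\|$. The vector $G_t$ differs from $(Y_{j-1}x_t-g)+\lambda(x_t-z)$ by at most $s(\|g\|+\Delta_t)$. By cocoercivity and Young's inequality,
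\begin{align*}
\inner{G_t}{x_t-z}&\ge\frac{\Delta_t^2}{\kappa\lambda}+\lambda e_t^2-s(\|g\|+\Delta_t)e_t
\ge\frac{\Delta_t^2}{2\kappa\lambda}+\Big(1-\frac\tau2\Big)\lambda e_t^2-s\|g\|e_t .
\end{align*}
Let $e=\lambda(\sum_t\pi_te_t^2)^{1/2}/(s\|g\|)$ and $\Delta=(\sum_t\pi_t\Delta_t^2)^{1/2}/\|g\|$. Averaging the last inequality and using \eqref{eq:cert}, we obtain
\begin{align}\label{eq:quad}
\frac{\Delta^2}{2\tau}+\Big(1-\frac\tau2\Big)e^2\le e+\tau .
\end{align}
If $e>1+2\tau$, then $(1-\tau/2)e^2-e>3\tau/2-\tau^2\ge\tau$, contrary to \eqref{eq:quad}. So $e\le1+2\tau$, and $\|E_j(c)-g\|\le es\|g\|\le s_j\|g\|$, which is (a). Moreover, \eqref{eq:quad} gives $\Delta^2\le2\tau(1+3\tau)<1$. Thus $\|Y_{j-1}x_t\|\le2\|g\|$ for some $t$, and (b) follows from the induction hypothesis at $x_t$.

Since $Y_m$ has a zero in $\mathbb B$, we have $\|Y_m0\|\le\kappa^{-m}$. By (b),
\[
\|Y\hat x\|\le\frac{1+\sigma}{1-\sigma}\Big(\frac2\kappa\Big)^m\le2(32m\sigma^2)^m\le\eps .
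\]
The number of queries is at most $(T+1)^m\le(14dp)^m$.
\end{proof}

\section{A Nested Solver for the Monotone Inclusion Problem}

For fixed $\sigma$, the number of levels in Theorem \ref{thm:upper} grows with $b$. We now show that $d$ levels suffice when $\sigma$ is small. The method is nested bisection, with a penalty that keeps each inner search near the current box. Cocoercivity is not needed.

\begin{theorem}\label{thm:fixed}
Let $\sigma\le\sigma_d:=180^{-d}(d!)^{-1/2}$, and let $Y:\R^d\to\R^d$ be monotone and $1$-Lipschitzian with a zero in $\mathbb B$. Then a point with $\|Yx\|\le\eps$ can be found with at most $C_d(1+b)^d$ queries obeying \eqref{eq:oracle}, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
By induction on $k$ we construct a procedure on $\R^k$ with inputs $L,R,\delta>0$ and a starting point. Whatever the answers are, it makes $O_k(\log^k(2+LR/\delta))$ queries. It has the following property.
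\begin{quote}
If $G$ is monotone and $L$-Lipschitzian with a zero $z$ within distance $R$ of the starting point, then some query $x$ satisfies $\|Gx\|\le\delta$ or $\|\tilde Gx-Gx\|>\sigma_k\|Gx\|$.
\end{quote}
The theorem follows by taking $k=d$ and $\delta=\eps/2$, and returning the query with the smallest answer. For $k=0$ one query suffices.

Let $k\ge1$ and $\eta=1/(180\sqrt k)$, so that $\sigma_k=\eta\sigma_{k-1}\le\eta$. Suppose that no query has either property. We maintain a box containing $z$, initially a cube of side $2R$. Let $c$ be its center, let its longest side have length $r$ and unit direction $e$, and put $\rho=2\sqrt k\,r$. Then $\|z-c\|\le\rho/4$. On the hyperplane $c+e^\perp$ define
\[
G'x=PGx+Hx,\qquad Hx=L\,(1-\rho/\|x-c\|)_+(x-c),
\]
where $P$ is the projection onto $e^\perp$ and $Hc=0$. The operator $G'$ is monotone and $2L$-Lipschitzian. For $\|x-c\|\ge2\rho$,
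\[
\inner{G'x}{x-c}\ge\inner{Gc}{x-c}+L(\|x-c\|-\rho)\|x-c\|\ge\tfrac38L\|x-c\|^2 .
\]
Hence $G'$ has a zero within distance $2\rho$ of $c$, by Brouwer's theorem. Since $\|Gx\|\le L\|x-z\|$, we also get
\begin{align}\label{eq:far}
\|x-c\|\ge2\rho\quad\Longrightarrow\quad\|G'x\|\ge\tfrac13\|Gx\|.
\end{align}

Run the procedure for dimension $k-1$ from $c$, with inputs $2L,2\rho,\eta\delta$ and answers $\tilde G'=P\tilde G+H$. Each alternative of the induction hypothesis gives a query with $\|G'x\|\le\eta\|Gx\|$. Such a query passes the observable test $\|\tilde G'x\|\le3\eta\|\tilde Gx\|$. The procedure selects any query $x$ that passes this test, and stops if there is none. With $g=Gx\ne0$, the selected query satisfies $\|G'x\|\le5\eta\|g\|$. By \eqref{eq:far}, $\|x-z\|\le9\rho/4$.

Write $g=te+G'x-Hx$ with $t=\inner ge$. Since $\inner{g}{x-z}\ge0$ and $\inner{Hx}{x-z}\ge\frac34\rho\|Hx\|$,
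\begin{align}\label{eq:side}
t\inner{e}{z-c}+\tfrac34\rho\|Hx\|\le\tfrac{45}{4}\eta\rho\|g\|.
\end{align}
It follows that $\|Hx\|\le|t|/3+15\eta\|g\|$. Therefore $\|g\|\le\frac43|t|+20\eta\|g\|$, so $|t|\ge\|g\|/2$. In particular, the sign of $t$ can be read from $\tilde Gx$. Now \eqref{eq:side} gives
\[
\sign(t)\inner{e}{z-c}\le\tfrac{45}2\eta\rho=r/4,
\]
and we may remove a quarter of the longest side.

Every $k$ rounds multiply $r$ by at most $3/4$. After $O_k(\log(2+LR/\delta))$ rounds we have $L\rho/4\le\delta$. A final query at $c$ then has $\|Gc\|\le\delta$, a contradiction. Since $\rho\le4\sqrt kR$, each round makes $O_k(\log^{k-1}(2+LR/\delta))$ queries, as required.
\end{proof}

Both upper bounds carry over to \textbf{Problem 1}, with errors in the forward and in the backward step.

\begin{corollary}\label{cor:incl}
In Problem 1, let $\gamma=1/(4\beta)$, let $S=\Id-J_{\gamma A}(\Id-\gamma B)$, and let $\sigma\le1/9$. Suppose that, for any $c$ and $x$, the point $J_{\gamma A}(c-\gamma Bx)$ can be computed with error at most $\sigma\|Sx\|$. Then a point with $\|Sx\|\le4\eps$ can be found with $\lceil p\rceil N(d,3\sigma,\eps)$ such steps.
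\end{corollary}

\begin{proof}
Let $Y=\Id-J_{\gamma(A+B)}\in\Ccal_d$. Given $c$, the point $z=c-Yc$ satisfies $z=J_{\gamma A}(c-\gamma Bz)$, so $\|Sz\|\le\|Yc\|$. Starting from $x_0=c$, let $x_{t+1}$ be the computed value of $J_{\gamma A}(c-\gamma Bx_t)$. Since $S$ is $\frac94$-Lipschitzian,
\[
\|x_{t+1}-z\|\le\big(\tfrac14+\tfrac94\sigma\big)\|x_t-z\|+\sigma\|Yc\|\le\tfrac12\|x_t-z\|+\sigma\|Yc\|.
\]
After $\lceil p\rceil$ steps, $c-x_t$ approximates $Yc$ with relative error $3\sigma$. Finally, $\|Sc\|\le\|Sz\|+\frac94\|Yc\|\le4\|Yc\|$.
\end{proof}

\section{A Lower Bound for the Convex Optimization Problem}

We now prove that nesting cannot be avoided, even in \textbf{Problem 2}.

\begin{theorem}\label{thm:lower}
Let $1\le m\le d$, let $k=\lfloor d/m\rfloor$, let $q\ge(5d)^8$ be real, and let $\sigma\in(0,1)$. Suppose that
\[
\eps\le\sigma^{2m-2}q^{-8m}.
\]
Consider a randomized method that makes at most $N$ queries. Suppose that for every $h$ in Problem 2, and every map $\tilde Y$ obeying \eqref{eq:oracle} with $Y=\nabla h$, it returns a point with $\|\nabla h(x)\|\le\eps$ with probability at least $1/2$. Then
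\[
N+1\ge\Big(\frac{k\log q}{9\log(4k)}\Big)^m .
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item Since $\|\nabla h(x)\|^2\le2(h(x)-\min h)$, the same bound applies to reaching $h(x)-\min h\le\eps^2/2$.
\item The errors are a fixed function of the query point. They do not react to the method.
\item The theorem concerns worst-case errors in norm, and methods that see only gradients. We make no claim about componentwise rounding or about methods that also receive function values.
\end{enumerate}
\end{remark}

\begin{proof}
The plan is as follows. We split the variables into $m$ blocks. Each block has a hidden target, which depends randomly on the later blocks. The blocks are scaled so that, as long as one of them misses its target, the permitted error conceals all later targets. Each useful query for block $j+1$ then requires a new search in block $j$. Steps 1--3 construct the instance, and Steps 4--7 count the queries. If $d>mk$, the instance does not depend on the remaining coordinates, and we ignore them.

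\medskip
\noindent\textit{Step 1: a random field.}
Let $1\le D<d$. Consider the $d$ tilings of $\R^D$ by unit cubes with corners in $\mathbb Z^D+(t/d)(1,\dots,1)$, for $t=0,\dots,d-1$. Fix a $C^2$ function $\chi:\R\to[0,1]$ that vanishes outside $(0,1)$, equals $1$ on $[\frac1{2d},1-\frac1{2d}]$, and has $|\chi'|\le4d$ and $|\chi''|\le24d^2$. Two rescaled copies of $6t^5-15t^4+10t^3$ provide one. For a cube $C$ with lowest corner $o$, set $\psi_C(y)=\prod_l\chi(y_l-o_l)$.

Each coordinate of $y$ is at distance less than $1/(2d)$ from the grid for at most one tiling. As $D<d$, every $y$ therefore has a cube with $\psi_C(y)=1$. Let
\[
Z=\sum_C\xi_C\psi_C,\qquad \xi_C\mbox{ independent and uniform on }\Big[-\frac1{4d^2},\frac1{4d^2}\Big].
\]
For $D=0$ we use one cube with $\psi_C=1$. At most $d$ cubes contribute at any point, so
\begin{align}\label{eq:Z}
|Z|\le\frac1{4d},\qquad\|\nabla Z\|\le\sqrt d,\qquad\|\nabla^2Z\|\le6d^2.
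\end{align}
For each $y$, the random variable $Z(y)$ has density at most $2d^2$.

\medskip
\noindent\textit{Step 2: a convex function.}
Write $u=(u_1,\dots,u_m)\in(\R^k)^m$, and let $u_{>j}$ and $u_{\ge j}$ denote the corresponding groups of blocks. For each $j$ let $Z_j=(Z_{j,1},\dots,Z_{j,k})$ consist of fields as in Step 1 on $\R^{(m-j)k}$, all $mk$ fields being independent. With $\phi$ from Lemma \ref{lem:phi}, define
\[
a_j=q^{-3(m-j)},\qquad v_j(u)=\frac{u_j}{a_j}-Z_j\Big(\frac{u_{>j}}{qa_j}\Big),\qquad f(u)=\frac12\|u\|^2+\sum_{j=1}^ma_j^2\phi(v_j(u)),
\]
and put $s_j=\nabla\phi(v_j)$. By \eqref{eq:Z}, $v_j$ is a $(2/a_j)$-Lipschitzian function of $u_{\ge j}$.

For $\|s\|_1\le1$, the Hessian of $a_j^2\inner{s}{v_j(\cdot)}$ has norm at most $6d^2/q^2$. By the definition of $\phi$ as a maximum, $a_j^2\phi(v_j(u))+3d^2q^{-2}\|u\|^2$ is convex. Since $6d^3/q^2\le1/2$, the function $f$ is strongly convex. The gradient of $a_j^2\phi\circ v_j$ is $(4q+1)$-Lipschitzian, so $\nabla f$ is $6dq$-Lipschitzian.

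The gradient of $a_i^2\phi\circ v_i$ with respect to $u_{>i}$ has norm at most $a_i\sqrt d/q\le a_i$. Thus the $j$th block of $\nabla f$ is
\begin{align}\label{eq:block}
\nabla_jf(u)=u_j+a_js_j+c_j,\qquad\|c_j\|\le\sum_{i<j}a_i\le\frac{a_j}q,
\end{align}
where $c_j$ involves only the fields $Z_i$ with $i<j$. In particular $\|\nabla_jf(u)-u_j\|\le2a_j$, and the minimizer of $f$ has norm at most $3$.

Suppose that $\|v_j\|_\infty\ge1/q$. Then $\|s_j\|_1=1$, so $1/k\le\|s_j\|^2\le1$. From \eqref{eq:block}, $u_j=a_j(v_j+Z_j)$ and $\inner{s_j}{v_j}\ge0$, we get
\begin{align}\label{eq:big}
\|\nabla_jf(u)\|\ge\inner{\nabla_jf(u)}{s_j}\ge a_j\Big(\frac1k-\frac1{4d}-\frac1q\Big)\ge\frac{a_j}{2d}.
\end{align}

\medskip
\noindent\textit{Step 3: scaling and errors.}
Let $w_j=(q^4/\sigma)^{m-j}$, so that $w_ja_j=(q/\sigma)^{m-j}$. Let $W$ multiply block $j$ by $w_j$, and set
\[
u=3Wx,\qquad h(x)=\frac{f(u)}{54dqw_1^2},\qquad\mbox{so that}\qquad\nabla h(x)=\frac{W\nabla f(u)}{18dqw_1^2}.
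\]
Every realization of $h$ is an instance of Problem 2. We describe queries by $u$ from now on. Let $\ell(u)$ be the least $j$ with $\|v_j(u)\|_\infty\ge1/q$, and let $\ell(u)=m+1$ if there is none. The answer to the query $u$ is $W\tilde g/(18dqw_1^2)$, where
\[
\tilde g_j=\nabla_jf(u)\quad\mbox{for }j\le\ell(u),\qquad\tilde g_j=u_j\quad\mbox{for }j>\ell(u).
\]
This is exact if $\ell(u)\ge m$. If $\ell=\ell(u)<m$, then \eqref{eq:block} and \eqref{eq:big} give
\[
\|W(\tilde g-\nabla f(u))\|\le\sum_{j>\ell}2w_ja_j\le\frac{4\sigma}qw_\ell a_\ell\le\sigma\,\frac{w_\ell a_\ell}{2d}\le\sigma\|W\nabla f(u)\|.
\]
So \eqref{eq:oracle} holds. By \eqref{eq:big} again,
\begin{align}\label{eq:notsol}
\ell(u)\le m\quad\Longrightarrow\quad\|\nabla h(x)\|\ge\frac1{36d^2qw_1^2}>\eps .
\end{align}

\medskip
\noindent\textit{Step 4: reduction to one level.}
Count the output of the method as query number $N+1$. Call a query $j$-\textit{active} if $\ell(u)\ge j$. Call it a $j$-\textit{leader} if it is $j$-active and its part $u_{\ge j}$ is at distance more than $a_j/(2q)$ from that of every earlier $j$-leader. For $j=m+1$, only the first active query is a leader. Let $n_j$ be the number of $j$-leaders. Then $n_1\le N+1$, and by \eqref{eq:notsol}, $n_{m+1}=1$ if the method succeeds. We shall prove that, for each $j\le m$,
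\begin{align}\label{eq:claim}
n_j\ge\frac{k\log q}{9\log(4k)}\,n_{j+1}\qquad\mbox{with probability at least }1-\frac1{3d}.
\end{align}
With probability at least $1/2-1/3>0$, the method then succeeds and all $m$ inequalities hold, which proves the theorem.

Fix $j$. Condition on the random choices of the method and on all fields $Z_i$ with $i\ne j$. Whether a given query is $j$-active is now known, and so is the answer if it is not. By \eqref{eq:block}, the answer to a $j$-active query depends on $Z_j$ only through
\begin{align}\label{eq:info}
s_j,\qquad\mbox{whether }\|v_j\|_\infty<1/q,\qquad\mbox{and, if so, }\sum_is_{j,i}\nabla Z_{j,i}\big(u_{>j}/(qa_j)\big).
\end{align}
Number the $j$-leaders $t=1,2,\dots$ in order of appearance. Let $y^t$ and $v^t$ be the values of $u_{>j}/(qa_j)$ and $v_j(u)$ at leader $t$. Assign each $j$-active query to the first leader within distance $a_j/(2q)$ of it in the coordinates $u_{\ge j}$. This leader is either earlier or the query itself. A query $u$ assigned to $t$ satisfies
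\begin{align}\label{eq:near}
\|v_j(u)-v^t\|_\infty\le1/q,\qquad\|u_{>j}/(qa_j)-y^t\|\le1 .
\end{align}

\medskip
\noindent\textit{Step 5: a short record of the run.}
To \textit{open} an index $i\in\{1,\dots,k\}$ at leader $t$ means to look at the coefficients $\xi_C$ of $Z_{j,i}$ for all cubes that meet $y^t+\mathbb B$. Call $i$ \textit{inherited} at $t$ if it was opened at an earlier leader $t'$ with $\|y^t-y^{t'}\|\le2+\sqrt d$. Otherwise call it \textit{fresh}. A cube has diameter at most $\sqrt d$, so for a fresh index none of these coefficients has been looked at before.

At leader $t$ we first open all inherited indices. We then put $v_0^t=0$, regard the index $0$ as not fresh, and form
\[
I_t=\{i\in\{0,\dots,k\}\mid|v_i^t|\ge\|v^t\|_\infty-3/q\}.
\]
One entry is written into the \textit{record}, as follows.
\begin{enumerate}[label=(\alph*)]
\item If $I_t$ consists of a single fresh index $i$, write $(i,\sign v_i^t)$ and set $F_t=\emptyset$.
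\item Otherwise write the set $F_t$ of fresh indices in $I_t$, which may be empty, and open these indices.
\end{enumerate}

The entry and the opened coefficients determine \eqref{eq:info} for every query $u$ assigned to $t$. Indeed, let $v=v_j(u)$. By \eqref{eq:near}, $|v_i|\le\|v\|_\infty-1/q$ for all $i\ge1$ outside $I_t$. In case (a) we have $0\notin I_t$, so $|v_i^t|>3/q$ for the recorded index. Hence $\|v\|_\infty>1/q$, and by Lemma \ref{lem:phi}, $s_j$ is $\sign v_i^t$ times the $i$th unit vector. In case (b) every nonzero index of $I_t$ is open. By Lemma \ref{lem:phi}(ii), we may compute \eqref{eq:info} after replacing the unopened entries of $v$ by $0$.

The whole run can therefore be replayed from the record, looking only at opened coefficients. Put $F=\sum_t|F_t|$.

\medskip
\noindent\textit{Step 6: each leader of the next level has a cost.}
We show that
\begin{align}\label{eq:geom}
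n_{j+1}\le\frac Fk+\frac{n_j}{k\log q}.
\end{align}
For each $(j+1)$-leader $u$, consider the closed ball of radius $q/4$ around $u_{>j}/(qa_j)$. The centers are more than $a_{j+1}/(2q^2a_j)=q/2$ apart, so the balls are disjoint. Let $u$ be assigned to the $j$-leader $t$. Since $\|v_j(u)\|_\infty<1/q$, we have $\|v^t\|_\infty<2/q$. Thus $I_t=\{0,\dots,k\}$, and all indices are opened at $t$.

Tracing the inheritance of an index $i$ backwards gives leaders $t=t_0>t_1>\dots>t_l$ with $i\in F_{t_l}$, whose consecutive points $y$ are at most $2+\sqrt d$ apart. If all $k$ such chains stay in the ball, the leaders in the ball contribute at least $k$ to $F$. If one chain leaves the ball, the number of $j$-leaders in the ball is at least
\[
\frac{q/4-1}{2+\sqrt d}\ge\frac q{15\sqrt d}\ge k\log q .
\]
Summing over the balls gives \eqref{eq:geom}.

\medskip
\noindent\textit{Step 7: fresh openings are improbable.}
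Fix a possible record with $n$ entries and a total of $F$ fresh openings. Replay the method from this fixed record, and stop if the replay is not well defined. The replay looks only at opened coefficients. Hence, conditionally on all earlier openings and on the inherited openings at $t$, the numbers $v_i^t$ with $i\in F_t$ are independent and have densities at most $2d^2$. Each $|v_i^t|$ therefore lies within $3/q$ of a prescribed number with probability at most $\alpha=24d^2/q<1$.

If the fixed record is the true one, then the replay is the true run, and the following event occurs at each $t$ with $F_t\ne\emptyset$.
\begin{itemize}
\item If $|F_t|\ge2$, all the numbers $|v_i^t|$ with $i\in F_t$ lie within $3/q$ of the first of them. This has conditional probability at most $\alpha^{|F_t|-1}$.
\item If $F_t=\{i\}$, then $|v_i^t|$ lies within $3/q$ of the largest $|v^t_{i'}|$ with $i'$ not fresh. This is because $I_t$ must contain an index that is not fresh. That largest value is already known, so the conditional probability is at most $\alpha$.
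\end{itemize}
Both bounds are at most $\alpha^{|F_t|/2}$, and each event is determined once the openings at $t$ are made. So the fixed record is the true one with probability at most $\alpha^{F/2}$.

Such a record is a word of length $n+F$ in an alphabet of $3k+1\le4k$ letters: an entry (a) is one of $2k$ letters, and an entry (b) is a list of indices followed by a stop letter. Also $4k\sqrt\alpha\le20d^2q^{-1/2}\le q^{-1/4}$. The probability that the true record has parameters $(n,F)$ is therefore at most $(4k)^nq^{-F/4}$. Summing over all $F\ge1$ and all $n$ with $(4k)^n\le q^{F/8}$ gives at most
\[
\frac43\sum_{F\ge1}q^{-F/8}\le\frac4{3(5d-1)}\le\frac1{3d}.
\]
Outside this event, $F\log q\le8n_j\log(4k)$. Together with \eqref{eq:geom}, this proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Since $\eps=\sigma^{2\theta}$ and $\theta<m$, Theorem \ref{thm:upper} applies when $b$ is large in terms of $\theta$, and gives $N\le(7db/\theta)^m$. Since $\theta>m-1$, Theorem \ref{thm:lower} applies with $\log q=(\theta-m+1)b/(8m\theta)$, once $b\ge C\log(2d)$. It remains to use $k\ge d/(2m)$ and $\log(4k)\le2\log(2d)$.

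(ii) The upper bound is Theorem \ref{thm:fixed}. For the lower bound take $m=d$, $k=1$ and $\log q=b/(8d^2)$, which is allowed because $b\ge2dp$. This gives $N+1\ge(b/(144d^2))^d$ for large $b$, and it does not require $\sigma\le\sigma_d$.

(iii) Take $m=d$, $k=1$ and $q=(32d)^8$, so that $(\log q)/18>2$.

(iv) If $p\ge b/m$ for a fixed integer $m$ and all large $b$, apply Theorem \ref{thm:upper} with $\sigma$ increased to $2^{-b/m}$. If $\liminf p/b=0$, the lower bound in (ii) holds along a sequence $b\to\infty$ for every fixed $d$. This excludes every polynomial.
\end{proof}

\section{A Variable Metric Algorithm for Affine Operators}

The instance of Section 5 is hard because what is learned at one point is of no use at another. For an affine operator, such as the gradient of a least-squares deblurring model, a metric can store this information. The following form of iterative refinement shows that the loss in Theorem \ref{thm:main} is caused by nonlinearity.

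\begin{proposition}\label{prop:affine}
Let $Yx=M(x-\bar x)$ with $\|M\|\le1$ and $\bar x\in\mathbb B$, and suppose that $\zeta=10\sigma\sqrt d<1$. Then $n(d+1)$ queries obeying \eqref{eq:oracle} suffice to find $x_n$ with $\|Yx_n\|\le\zeta^n$.
\end{proposition}

\begin{proof}
Starting from $x_0=0$ and $P_0=\Id$, we maintain $\bar x\in x_n+P_n\mathbb B$ and $\|MP_n\|\le\zeta^n$. These imply $\|Yx_n\|\le\zeta^n$. Let $\tilde g=\tilde Yx_n$, and let $\tilde M$ have the columns $\tilde Y(x_n+P_ne_i)-\tilde g$, where $e_1,\dots,e_d$ are the unit vectors. Then $\|\tilde M-MP_n\|\le3\sigma\sqrt d\,\zeta^n$.

Put $\delta=4\sigma\sqrt d\,\zeta^n$ and write $\bar x=x_n+P_n\bar w$ with $\bar w\in\mathbb B$. The nonnegative quadratic $\|w\|^2+\delta^{-2}\|\tilde Mw+\tilde g\|^2$ is at most $2$ at $\bar w$. If $\hat w$ is its minimizer, it follows that
\[
\bar w\in\hat w+Q\mathbb B,\qquad Q=\sqrt2\,(\Id+\delta^{-2}\tilde M^*\tilde M)^{-1/2}.
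\]
Set $x_{n+1}=x_n+P_n\hat w$ and $P_{n+1}=P_nQ$. Since $\|Q\|\le\sqrt2$ and $\|\tilde MQ\|\le\sqrt2\,\delta$, we obtain $\|MP_{n+1}\|\le7\sqrt2\,\sigma\sqrt d\,\zeta^n\le\zeta^{n+1}$.
\end{proof}

\begin{remark}
In the regime of Theorem \ref{thm:main}(i), Proposition \ref{prop:affine} needs only $O_\theta(d)$ evaluations. For general operators, three points remain open: the factor $\log^m(2d)$ in (i), the order at integer values $\theta<d$, and the upper bound in (ii) for $\sigma>\sigma_d$.
\end{remark}

\end{document}
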